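# On the minimax estimation of the proportion of true null hypotheses under beta mixture alternatives with unknown support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the proportion $\theta$ of true null hypotheses from $n$ independent $p$-values with density $\theta+(1-\theta)f$. Nguyen and Matias showed that this problem is governed by the length $\delta$ of the interval $[1-\delta,1]$ on which $f$ vanishes. We determine the cost of not knowing $\delta$ when $f$ is an arbitrary mixture of densities proportional to $(1-\delta-x)_+^p$, with a common $\delta$ and exponents $p\ge\beta$, for a known $\beta>0$. Let $\gamma=\pi^{-1}\arccos(1/(2\beta+1))$. For a known $\delta\le1/2$, the minimax quadratic risk has order $\min\{n^{-2\gamma},(n\delta)^{-1}\}$. Our main result is that for unknown $\delta$ it has order $n^{-2/3}$ when $1/2\le\beta\le1$, and $n^{-2\gamma}$ for every other $\beta$. The bounds match up to constants. Thus the optimal exponent has a plateau followed by a jump. In the worst case, not knowing $\delta$ costs a power of $n$ when $1/2<\beta\le1$, and only a constant factor otherwise.

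## 1 Introduction

An estimate of the proportion of true null hypotheses makes procedures that control the false discovery rate (Benjamini and Hochberg, 1995) less conservative. In the usual model, the $p$-values $X_1,\dots,X_n$ are independent with density
$$g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1],\tag{1}$$
where $\theta$ is the proportion of interest and $f$ is unknown.

Nguyen and Matias (2012) consider continuous non increasing densities $f$ whose zero set is $[1-\delta,1]$. They obtain the variance bound $\theta(1/\delta-\theta)$ and $\sqrt n$-consistent estimators when $\delta>0$, and they rule out a quadratic risk of order $1/n$ when $\delta=0$. They also relate efficiency to the accuracy with which $\delta$ can be estimated. Since they keep $\delta$ fixed, ignorance of $\delta$ can only affect a constant in their analysis. We ask whether it affects the rate when one requires a guarantee that holds uniformly across the two cases.

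We answer this question for mixtures of the densities used in their simulations and in Celisse and Robin (2010), namely
$$f_{p,\delta}(x)=\frac{p+1}{(1-\delta)^{p+1}}\,(1-\delta-x)_+^p .$$
Fix a known $\beta>0$. For $\delta\in[0,1)$, let $\mathcal B_\delta$ be the set of distributions (1) with $\theta\in(0,1)$ and $f=\int f_{p,\delta}\,\Pi(dp)$, where $\Pi$ is any probability measure on $[\beta,\infty)$. The alternatives in $\mathcal B_0$ are exactly the mixtures of $\mathrm{Beta}(s_1,s_2)$ densities with $s_1\le1$ and $s_2\ge1+\beta$, as one sees by expanding $x^{s_1-1}$ in powers of $1-x$. Define
$$R_n(\delta_0)=\inf_{\hat\theta}\sup_{\mathcal B_{\delta_0}}\mathbb E(\hat\theta-\theta)^2,\qquad R_n^*(\delta_0)=\inf_{\hat\theta}\sup_{\delta_0\le\delta<1}\ \sup_{\mathcal B_\delta}\mathbb E(\hat\theta-\theta)^2 .$$
In the first risk $\delta$ is known. In the second only a lower bound is known, and $\delta_0=0$ means no information at all. Set
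$$\gamma=\frac1\pi\arccos\frac1{2\beta+1},\qquad \rho=\begin{cases}1/3&\text{if }1/2\le\beta\le1,\\ \gamma&\text{otherwise.}\end{cases}$$
Note that $\gamma$ increases with $\beta$ and equals $1/3$ at $\beta=1/2$. We prove that, for $n\ge2$ and $0\le\delta_0\le1/2$,
$$R_n(\delta_0)\asymp\min\Big\{n^{-2\gamma},\frac1{n\delta_0}\Big\},\qquad R_n^*(\delta_0)\asymp\min\Big\{n^{-2\rho},\frac1{n\delta_0}\Big\},\tag{2}$$
with constants depending only on $\beta$.

The second relation is our main result. Strengthening the assumption from $\beta=1/2$ to $\beta=1$ does not improve the rate at all. As soon as $\beta$ exceeds $1$, which excludes the components that are concave on their support, the exponent jumps from $1/3$ to more than $0.39$.

We now turn to earlier work. The estimator of Schweder and Spjøtvoll (1982) and Storey (2002) is
$$S(t)=\frac{\operatorname{card}\{i:X_i>1-t\}}{nt}.$$
Neuvial (2013) shows that its best rate is $n^{-k/(2k+1)}$ when $f$ vanishes to integer order $k$ at $1$. The same bias and variance computation gives $n^{-\beta/(2\beta+1)}$ in our model, and $\rho>\beta/(2\beta+1)$ for every $\beta\ne1$. Genovese and Wasserman (2004) and Armstrong (2015) obtain nonparametric rates under Lipschitz or Hölder conditions. Patra and Sen (2016) study a general estimator at a fixed distribution, and Gao and Roquain (2026) study minima of Storey's estimators for error rate control. Mixtures of decreasing beta densities were proposed for $p$-values by Tang, Ghosal and Roy (2007). Ghosal, Roy and Tang (2008) prove posterior consistency for $\theta$ when $s_2$ is bounded away from $1$, without a rate. We know of no published minimax rate for either risk in (2).

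For known $\delta$ the model is convex, so the rate is governed by a modulus of continuity (Donoho and Liu, 1991). Computing such moduli by complex analysis is an established technique (see Polyanskiy and Wu, 2019). In particular, Brown and Grabovsky (2024) find an arcsine exponent for the extrapolation of completely monotone functions. The first relation in (2) belongs to this circle of ideas and serves here as a benchmark.

For unknown $\delta$ the model is a union of a continuum of convex sets. Such unions require moduli between different sets, and may also cost logarithmic factors (Cai and Low, 2004). Most of our work consists in bounding these moduli and in showing that no logarithm is lost.

Section 2 gives the lower bounds and Section 3 the matching estimators. The proofs are in Section 4, except for those of the technical lemmas, which are in Appendix A.

## 2 Lower bounds for the quadratic risk

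Throughout, $C$ denotes a positive constant that depends only on $\beta$ and may change from line to line. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbb L^2$ for Lebesgue measure. We set
$$b=\beta+\tfrac12,\qquad\kappa=\frac1{2b},\qquad N=\log n,\qquad\tau=N/\pi .$$

Both the lower and the upper bounds use a Chebyshev function of imaginary degree. The cosine maps the strip $|\Re\zeta|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$ and identifies only $\zeta$ with $-\zeta$. Hence, for $c\ge b$,
$$\Phi_c(z)=\cosh\big(\tau A_c(z)\big),\qquad A_c(z)=\arccos\frac{z+1/2}{c},$$
defines an analytic function on $\mathbb C\setminus(-\infty,-c-1/2]$, bounded by $\cosh(\pi\tau)$. On the real line,
$$|\Phi_c(q)|\le1\quad(q\ge c-\tfrac12),\qquad \tfrac12e^{\tau A_c(q)}\le\Phi_c(q)\le e^{\tau A_c(q)}\quad(-\tfrac34\le q\le c-\tfrac12).\tag{3}$$
In particular $n^\gamma/2\le\Phi_b(0)\le n^\gamma$.

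Write $|\Phi|_x=\sup_{\Re z>x}|\Phi(z)|$. In the strip, $\Re\cos\zeta\ge-s$ with $s\in[0,1)$ implies $|\Re\zeta|\le\pi/2+\arcsin s$. Since $\arcsin s\le\pi s/3$ for $s\le1/2$, we get
$$|\Phi_c|_{-1/2}\le\sqrt n,\qquad|\Phi_b|_{-3/4}\le n^{1/2+1/(12b)}.\tag{4}$$

The next lemma provides the least favourable perturbation for a fixed support.

**Lemma 1.** *For $n\ge2$, there are a number $a_n\ge C^{-1}n^{-\gamma}$ and a signed measure $\nu$ on $[\beta,\infty)$, of total variation at most $C$, such that $w(v)=a_n+\int v^p\,\nu(dp)$ satisfies $\int_0^1w=0$ and $\int_0^1w^2\le1/n$.*

Moving the support gives a second perturbation. For a linear alternative, a shift of the endpoint by $\Delta$ can be confused with a change of order $\Delta$ in the uniform component.

**Theorem 1.** *For all $\beta>0$, $n\ge2$ and $\delta_0\in[0,1/2]$,*

*i) $R_n(\delta_0)\ge C^{-1}\min\{n^{-2\gamma},(n\delta_0)^{-1}\}$;*

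*ii) $R_n^*(\delta_0)\ge C^{-1}\min\{n^{-2\rho},(n\delta_0)^{-1}\}$.*

**Remark 1.** The proof only uses mixing measures $\Pi$ with finite mean. The corresponding densities $f$ are continuous on $[0,1]$ and belong to the classes $\mathcal F_\delta$ of Nguyen and Matias. So (2) also holds when $\mathcal B_\delta$ is intersected with their model.

## 3 Upper bounds for the quadratic risk

### 3.1 A linear estimator (when $\delta$ is known)

**Lemma 2.** *Let $x_0\in(-1,-1/2]$. Let $\Phi$ be bounded and analytic on $\Re z>x_0$, and real on the real axis. There is a real function $\psi$ on $(0,1)$ such that*
$$(q+1)\int_0^1\psi(v)v^q\,dv=\Phi(q)\quad(q>x_0),\qquad(p+1)\int_0^1\psi(v)^2v^p\,dv\le|\Phi|_{(p-1)/2}^2\quad(p\ge2x_0+1).$$
*It is unique almost everywhere and does not depend on $x_0$.*

We call $\psi$ the *kernel* of $\Phi$ and extend it by zero outside $(0,1)$. With $\psi$ the kernel of $\Phi_b/\Phi_b(0)$, define
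$$\hat\theta_{n,\delta}=\frac1n\sum_{i=1}^n\Big[\psi\Big(1-\frac{X_i}{1-\delta}\Big)+\mathbf 1\{X_i\ge1-\delta\}\Big].$$

**Proposition 1.** *For $n\ge2$ and $\delta\in[0,1)$, the quadratic risk of $\hat\theta_{n,\delta}$ on $\mathcal B_\delta$ is at most $8n^{-2\gamma}$. For $\delta_0>0$, the risk of $S(\delta_0)$ is at most $(n\delta_0)^{-1}$ on every $\mathcal B_\delta$ with $\delta\ge\delta_0$.*

### 3.2 A stability inequality

Let $h=n^{2\rho-1}$, and take $n$ large enough that $16h\le1/4$. When $\delta\ge h$, the estimator $S(h)$ already has the desired risk, so the difficult case is $\delta<h$.

It is convenient to rescale. Let $\mathcal G$ be the set of functions
$$G(y)=\theta+\int(y-d)_+^p\,\nu(dp),\qquad y\in[0,2],$$
where $\theta\in[0,1]$, $d\in[0,16h]$, and $\nu$ is a nonnegative measure on $[\beta,\infty)$ with $\int4^p\nu(dp)\le2$. Each element of $\mathcal G$ is taken together with one such representation. Note that $G(0)=\theta$ and $0\le G\le3$.

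If $g$ is a density of $\mathcal B_\delta$ with $\delta\le h$, then $G(y)=g(1-y/16)$ belongs to $\mathcal G$. Indeed, take $d=16\delta$ and
$$\nu(dp)=(1-\theta)(1-\delta)^{-1}(p+1)(16-d)^{-p}\,\Pi(dp),$$
and use $(p+1)(4/15)^p\le1$.

For $j\in\{0,2\}$, let $\psi_{c,j}$ be the kernel of $z^j(z+1)^{-j-1}\Phi_c(z)$. Put $\psi_j=\psi_{b,j}$ and $\Delta_0=n^{-3/(8b)}$.

**Proposition 2.** *Let $n$ be large enough, depending on $\beta$. Let $G_1,G_2\in\mathcal G$ have parameters $(\theta_i,d_i,\nu_i)$ with $d_1\le d_2$, and suppose that $\|G_2-G_1\|\le2N^2/\sqrt n$.*

*i) If $d_2-d_1\ge\Delta_0$, or if $1/2<\beta\le1$, then $|\theta_2-\theta_1|\le Cn^{-\rho}$.*

*ii) If $d_2-d_1<\Delta_0$, then for every $d\in[0,1]$ with $|d-d_2|\le3\Delta_0$,*
$$|\theta_2-\theta_1|\le Cn^{-\rho}\Big(1+\sum_{j\in\{0,2\}}\big|\langle\psi_j(\cdot-d),G_2-G_1\rangle\big|\Big).$$

The hypothesis allows a logarithmic loss, but the conclusions contain none. Two fits with distant endpoints automatically agree on $\theta$. For two fits with close endpoints, it is enough to control two linear functionals, and these need only be placed approximately.

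### 3.3 A procedure for unknown $\delta$

**Lemma 3.** *There is a finite set $\mathcal N\subset\mathcal G$ with $\log|\mathcal N|\le CN^3$ such that every element of $\mathcal G$ is within $C/n$ of $\mathcal N$ in supremum norm.*

Put $Y_i=16(1-X_i)$ and split the sample into two halves. Let $\mathcal E$ be the set of functions $(G'-G'')/\|G'-G''\|$ for distinct $G',G''\in\mathcal N$, extended by zero outside $[0,2]$. The procedure is as follows, with ties broken in a fixed order.

1. Divide the first half into $k=\lceil8\log(n|\mathcal N|^2)\rceil$ blocks of equal size, discarding any remainder. For $e\in\mathcal E$, let $\hat m_e$ be a median of the block averages of $16e(Y_i)$. Let $\tilde G\in\mathcal N$ minimize $\max_e|\langle e,\tilde G\rangle-\hat m_e|$, and let $\tilde d$ be its parameter $d$.

2. For $j\in\{0,2\}$, let $\hat m_j$ be the average of $16\psi_j(Y_i-\tilde d)$ over the second half. Among the $G'\in\mathcal N$ with $\|G'-\tilde G\|\le N^2/\sqrt n$, let $\check G$ minimize $\sum_j|\langle\psi_j(\cdot-\tilde d),G'\rangle-\hat m_j|$. Put $\check\theta=\check G(0)$.

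3. Let $\hat\theta_n$ be the median of $\check\theta$, $S(h)$ and
$$S'=S(h)-\frac{S(h)-S(h/2)}{1-2^{-\beta}}.$$

For the finitely many $n$ that are too small for this construction, put $\hat\theta_n=1/2$.

**Theorem 2.** *For every $\beta>0$, the estimator $\hat\theta_n$, which depends on $\beta$ but not on $\delta$, satisfies*
$$\sup_{0\le\delta<1}\ \sup_{\mathcal B_\delta}\mathbb E(\hat\theta_n-\theta)^2\le Cn^{-2\rho}.$$

Combining Theorem 1, Proposition 1 and Theorem 2 gives the announced result.

**Corollary 1.** *Both relations in (2) hold for all $\beta>0$, $n\ge2$ and $\delta_0\in[0,1/2]$.*

The table shows the exponents of the root mean squared error when $\delta_0=0$. The values $\beta=0.4$ and $\beta=2$ correspond to the two shapes simulated by Nguyen and Matias.

| $\beta$ | 0.4 | 0.5 | 0.75 | 1 | $\downarrow1$ | 2 |
|---|---|---|---|---|---|---|
| $S(t)$, best deterministic $t$ | 0.222 | 0.250 | 0.300 | 0.333 | 0.333 | 0.400 |
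| minimax, $\delta$ unknown ($\rho$) | 0.313 | 0.333 | 0.333 | 0.333 | 0.392 | 0.436 |
| minimax, $\delta$ known ($\gamma$) | 0.313 | 0.333 | 0.369 | 0.392 | 0.392 | 0.436 |

**Remark 2.** The plateau is a minimax phenomenon, caused by values of $\delta$ of order $n^{-1/3}$. The procedure above is meant to establish the rate, and its search over $\mathcal N$ is not practical. We do not address sharp constants or adaptation to $\beta$.

## 4 Proofs

### 4.1 Proofs from Sections 2 and 3.1

*Proof of Theorem 1.* We use the two-point method (Tsybakov, 2009, Theorem 2.2). If two densities of the model satisfy $\chi^2:=\int(g_1-g_0)^2/g_0\le1/n$, then the minimax risk is at least a universal constant times $(\theta_1-\theta_0)^2$.

i) Identify $(\theta,\Pi)$ with the probability measure on $\{0\}\cup[\beta,\infty)$ that has mass $\theta$ at $0$ and equals $(1-\theta)\Pi$ elsewhere. With the notation of Lemma 1, let $\omega$ have mass $a_n$ at $0$ and equal $\nu(dp)/(p+1)$ on $[\beta,\infty)$. Its total mass is $\int_0^1w=0$, so its total variation is at most a constant $K\ge1$.

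Put $\lambda=1/(4K)$ and $t=\min\{1,(a_n^2n\delta_0)^{-1/2}\}$. Let $\mu_0$ be the sum of a mass $1/2$ at $0$, the restriction of $\lambda|\omega|$ to $[\beta,\infty)$, and an atom at $\beta$ that brings the total mass to one. Then $\mu_1=\mu_0+t\lambda\omega$ is also a probability measure, and $\theta_1-\theta_0=t\lambda a_n\le1/4$.

The function $(g_1-g_0)/(t\lambda)$ equals $a_n$ on $[1-\delta_0,1]$. Elsewhere it equals $(w(v)-a_n\delta_0)/(1-\delta_0)$, where $v=1-x/(1-\delta_0)$. Since $g_0\ge1/2$,
$$\chi^2\le2t^2\lambda^2\,\frac{\|w\|^2+a_n^2\delta_0}{1-\delta_0}\le\frac{8\lambda^2}n\le\frac1n .$$
As $ta_n=\min\{a_n,(n\delta_0)^{-1/2}\}$, this proves i).

ii) Since $R_n^*\ge R_n$, we may assume $1/2\le\beta\le1$, so that $p=1$ is allowed. Write $u=1-x$ and set
$$s=(1-\delta_0)^{-2}\in[1,4],\qquad\Delta=\tfrac18\min\{n^{-1/3},(n\delta_0)^{-1/2}\}.$$
Define
$$g_0=\tfrac12+s(u-\delta_0)_+,\qquad\ell=s\min\{\Delta,(\delta_0+\Delta-u)_+\},\qquad W=\int_0^1\ell\le s\Delta\le1 .$$
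Then $g_0$ is a density of $\mathcal B_{\delta_0}$, and
$$g_1=\frac{g_0+\ell}{1+W}=\frac{1/2+s\Delta+s(u-\delta_0-\Delta)_+}{1+W}$$
is a density of $\mathcal B_{\delta_0+\Delta}$. We conclude by noting that
$$\theta_1-\theta_0=\frac{s\Delta-W/2}{1+W}\ge\frac\Delta4,\qquad\chi^2\le\int\frac{\ell^2}{g_0}\le32\Delta^2(\delta_0+\Delta)\le\frac1n.\qquad\square$$

*Proof of Proposition 1.* Under $f_{p,\delta}$, the variable $V=1-X/(1-\delta)$ has density $(p+1)v^p$. Under the uniform law, it is uniform on $(0,1)$ conditionally on $X<1-\delta$. By Lemma 2 and (3), each summand of $\hat\theta_{n,\delta}$ therefore has mean $1$ under the uniform law, and mean at most $1/\Phi_b(0)$ in absolute value under $f_{p,\delta}$.

By Lemma 2 and (4), its second moment is at most $n/\Phi_b(0)^2$ in both cases, because this quantity is at least $1$. The risk is thus at most $2/\Phi_b(0)^2\le8n^{-2\gamma}$.

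Since $g$ is a non increasing density, $\mathbb P(X>1-t)\le t$. Hence $\operatorname{Var}S(t)\le1/(nt)$. Finally, $S(t)$ is unbiased when $t\le\delta$. $\square$

### 4.2 Proof of Proposition 2

We need three further lemmas.

**Lemma 4.** *Let $p>0$, $\Delta>0$ and $q_0\in(-1,0)$, and let $m$ be the largest integer with $p-m\ge q_0$. The coefficients $\binom pk$, $0\le k\le m$, are positive and their sum is at most $2^{p+1}$. Moreover, for all $v>0$,*
$$\Big|(v+\Delta)^p-\sum_{k=0}^m\binom pk\Delta^kv^{p-k}\Big|\le2(2\Delta)^p(v/\Delta)^{q_0}.$$

**Lemma 5.** *For $j\in\{0,2\}$ and $|t|\le3\Delta_0$, we have $\|\psi_j(\cdot+t)-\psi_j\|\le Cn^{1/2-1/(96b)}$.*

**Lemma 6.** *If $0<\kappa\le\sin(\pi/10)$, then*
$$\max_{0\le\varphi\le\pi/2}\big[\arcsin(3\kappa\sin\varphi)-2\kappa\varphi\big]<\arcsin\kappa .$$

Put $a=\theta_2-\theta_1$, $\Delta=d_2-d_1$, $H=G_2-G_1$ and $F_i(v)=\int v^p\nu_i(dp)$. We write $U\preceq V$ when $U\le N^CV$ for all large $n$.

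**Step 1: a large shift forces both alternatives to be small near their endpoints.** We claim that
$$\Delta^{1/2}\big(F_1(2\Delta)+F_2(2\Delta)\big)\preceq n^{-1/2}.\tag{5}$$
We may assume $\Delta>0$. Let $\epsilon=\|H\|\Delta^{-1/2}$ and
$$m_i(t)=\frac1t\int_0^tF_i=\int\frac{t^p}{p+1}\,\nu_i(dp).$$
On $[d_1,d_2]$ we have $H(y)=a-F_1(y-d_1)$. Averaging over this interval and over its first half gives
$$|a-m_1(\Delta)|\le\epsilon,\qquad|a-m_1(\Delta/2)|\le2\epsilon .$$
Since $m_1(\Delta/2)\le2^{-\beta}m_1(\Delta)$, it follows that $m_1(\Delta)+|a|\le C\epsilon$. Averaging over $[d_2,d_2+\Delta]$ gives $m_2(\Delta)\le\epsilon+|a|+F_1(2\Delta)$.

Because $\Delta\le16h$ and $h$ is a negative power of $n$, there is a constant $P$ with $(2\Delta)^P\le n^{-1/2}$ for large $n$. Splitting the integral at $p=P$ yields
$$F_i(2\Delta)\le(P+1)2^Pm_i(\Delta)+2n^{-1/2}.$$
Applying this to $i=1$ and then to $i=2$ proves (5).

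**Step 2: expansion at $d_2$.** For $v\in(0,1)$ we have $H(d_2+v)=a+F_2(v)-F_1(v+\Delta)$. We expand at $d_2$ rather than $d_1$ because all the new powers of $v$ then have the same sign. Define a measure $\sigma$ by
$$\int\xi\,d\sigma=\int\sum_{0\le k\le p+3/4}\binom pk\Delta^k\,\xi(p-k)\,\nu_1(dp),$$
so that $\sigma=\nu_1$ if $\Delta=0$. By Lemma 4, $\sigma$ is nonnegative and has mass at most $4$. When $\Delta>0$, the same lemma gives
$$\int\Delta^q\,\sigma(dq)\le2F_1(2\Delta).\tag{6}$$

Fix $c\ge b$ and $x_0\in\{-1/2,-3/4\}$, and put $q_0=x_0+1/N$. For $q>x_0$, Lemma 2 gives
$$\int_0^1\psi_{c,j}(v)v^q\,dv=K_j(q):=\frac{q^j\,\Phi_c(q)}{(q+1)^{j+2}}.$$
Lemma 2 with $p=2x_0+1$ and the Cauchy–Schwarz inequality give $\int_0^1|\psi_{c,j}|v^{q_0}dv\le C\sqrt N\,|\Phi_c|_{x_0}$. Hence Lemma 4 and Fubini's theorem yield
$$\langle\psi_{c,j}(\cdot-d_2),H\rangle=aK_j(0)+\int K_j\,d\nu_2-\int_{[q_0,\infty)}K_j\,d\sigma+r_j,\tag{7}$$
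where
$$|r_j|\le C\sqrt N\,|\Phi_c|_{x_0}\,\Delta^{-q_0}F_1(2\Delta).\tag{8}$$
Set
$$E=\sum_{j\in\{0,2\}}\Big(|\langle\psi_{c,j}(\cdot-d_2),H\rangle|+|r_j|\Big)+\int_{[\beta,\infty)}|\Phi_c|\,d(\sigma+\nu_2).$$
We have $K_2(0)=0$, and $\Phi_c>0$ on $[q_0,\beta)$. So (7) with $j=2$ gives
$$\int_{[q_0,\beta)}q^2\,\Phi_c(q)\,\sigma(dq)\le CE.\tag{9}$$
Inserting this in (7) with $j=0$, we obtain for every $0<\eta<\min(\beta,1/4)$
$$|a|\,\Phi_c(0)\le C\eta^{-2}E+C\int_{[-\eta,\eta]}\Phi_c\,d\sigma .\tag{10}$$

**Step 3: a choice of $c$ adapted to the shift.** Let
$$\varphi=\min\Big\{\frac\pi2,\ \frac b\tau\log\frac1\Delta\Big\},\qquad c=\frac b{\sin\varphi},\qquad x_0=-\frac12,\tag{11}$$
with $\varphi=\pi/2$ if $\Delta=0$. Then $\Delta\le e^{-2\kappa\tau\varphi}$. We claim that $E\preceq1$ for this choice.

The scalar products in $E$ are at most $C\sqrt n\,\|H\|\preceq1$, by Lemma 2 and (4).

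For the remainders, suppose first that $\Delta\ge n^{-2}$. Then $\Delta^{-q_0}\le e^2\Delta^{1/2}$, so (4), (5) and (8) give $|r_j|\preceq1$. If $\Delta<n^{-2}$, then $\Delta^{-q_0}F_1(2\Delta)\le2\Delta^{1/4}\le2n^{-1/2}$, with the same conclusion.

It remains to bound the integral in $E$. If $\varphi=\pi/2$, it is at most $6$ by (3). Otherwise, for $b\le x\le c$, the convexity of $\arcsin$ on $[0,1]$ gives
$$\tau\arcsin(x/c)\ge\tau\,\frac xb\arcsin(b/c)=x\log(1/\Delta).$$
Together with (3), this shows that $|\Phi_c(q)|\le1+\sqrt n\,\Delta^{q+1/2}$ for all $q\ge\beta$. The claim now follows from (5) and (6).

**Step 4: exponents near zero.** The last term of (10) measures the part of the shifted alternative that resembles the uniform component. For $\eta<\min(\beta,1/4)$, only terms with $k\ge1$ contribute to $\sigma([-\eta,\eta])$. Therefore
$$\sigma([-\eta,\eta])\le4\Delta .\tag{12}$$

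We next show that, if $\beta>1$, or if $\beta\le1/2$ and $\Delta<\Delta_0$, then
$$\int_{[-\eta,\eta]}\Phi_b\,d\sigma\le C\quad\text{for some }\eta=\eta(\beta)\in(0,\min(\beta,1/4)).\tag{13}$$
The functions $A_c$, $c\ge b$, are uniformly Lipschitz on each compact subset of $(-1/2,\beta)$. Let $L$ be a common Lipschitz constant in a fixed neighbourhood of $0$, and also of $1$ when $\beta>1$. For small $\eta$, (3) gives $\Phi_b\le n^{\gamma+L\eta/\pi}$ on $[-\eta,\eta]$. There are three cases.

*Case $\beta\le1/2$ and $\Delta<\Delta_0$.* Here $\Delta\le n^{-3/8}$ and $\gamma\le1/3$. So (13) follows from (12) for small $\eta$.

*Case $\beta>1$ and $\gamma<2/5$.* For $\eta<\beta-1$, only terms with $k\ge2$ contribute. Thus $\sigma([-\eta,\eta])\le4\Delta^2\le Cn^{4\gamma-2}$. The integral in (13) is at most $Cn^{5\gamma-2+L\eta/\pi}$, which is bounded for small $\eta$.

*Case $\beta>1$ and $\gamma\ge2/5$.* Now $\kappa\le\sin(\pi/10)$. Take again $\eta<\beta-1$. If $p\ge\beta$ and $|p-k|\le\eta$, then $k\ge2$ and
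$$\binom pk=\frac{p-k+1}k\binom p{k-1}\le\binom p{k-1}.$$
So mass near the exponent $0$ is always accompanied by a larger mass near the exponent $1$:
$$\sigma([-\eta,\eta])\le\Delta\,\sigma([1-\eta,1+\eta]).$$
With the choice (11) we have $A_c(1)=\arccos(3\kappa\sin\varphi)$. Hence (3), (9) and Step 3 give
$$\sigma([1-\eta,1+\eta])\preceq\exp\big(-\tau[\arccos(3\kappa\sin\varphi)-L\eta]\big).$$
Using $\Delta\le e^{-2\kappa\tau\varphi}$ and $A_b(0)=\arccos\kappa$, we conclude that
$$\int_{[-\eta,\eta]}\Phi_b\,d\sigma\preceq\exp\big(\tau[\arcsin(3\kappa\sin\varphi)-2\kappa\varphi-\arcsin\kappa+2L\eta]\big).$$
For small $\eta$, Lemma 6 bounds the bracket by a negative constant, uniformly in $\varphi$. This proves (13).

**Step 5: proof of i).** Apply (10) with the choice (11) and $\eta=1/N$. On $[-1/N,1/N]$, the ratio $\Phi_c(q)/\Phi_c(0)$ lies between two positive constants, uniformly in $c\ge b$. Therefore
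$$|a|\le N^Cn^{-\arccos(\kappa\sin\varphi)/\pi}+C\sigma([-1/N,1/N]).\tag{14}$$

The second term is at most $Cn^{-\rho}$. For $\beta\le1$ this follows from (12), because $\rho\le1/3$ implies $h\le n^{-\rho}$. For $\beta>1$ it follows from (13) and $\Phi_b(0)\ge n^\gamma/2$.

Consider the first term. If $1/2<\beta\le1$, then $\arccos(\kappa\sin\varphi)/\pi\ge\gamma>\rho$. If $\Delta\ge\Delta_0$, then $\varphi\le3\pi/8$, so this exponent exceeds $\gamma\ge\rho$ by a positive constant. In both cases the gain absorbs $N^C$, which proves i).

**Step 6: proof of ii).** By i), we may assume that $\beta\le1/2$ or $\beta>1$, so that (13) holds. We now use Step 2 with $c=b$ and $x_0=-3/4$.

The integral in $E$ is at most $6$. Since $\Delta<\Delta_0$, the bounds (4), (5) and (8) give
$$|r_j|\preceq n^{1/(12b)}\Delta_0^{1/4-1/N}\le Cn^{-1/(96b)},$$
so that $|r_j|\le C$. By Lemma 5, replacing $d_2$ with $d$ changes each scalar product by at most $CN^2n^{-1/(96b)}\le C$. Consequently
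$$E\le C+\sum_j|\langle\psi_j(\cdot-d),H\rangle| .$$
Apply (10) with the constant $\eta$ of (13). Since $\Phi_b(0)\ge n^\gamma/2$ and $\gamma\ge\rho$, this proves ii). $\square$

### 4.3 Proof of Theorem 2

It is enough to consider large $n$. Suppose first that $\delta<h$, so that $G(y)=g(1-y/16)$ belongs to $\mathcal G$. Choose $G^*\in\mathcal N$ within $C/n$ of $G$ in supremum norm, with parameters $\theta^*$ and $d^*$. Then $|\theta^*-\theta|\le C/n$.

The variable $Y_1$ has density $G/16$ on $[0,2]$. Hence, for any $e\in\mathbb L^2(0,2)$ extended by zero, $16e(Y_1)$ has mean $\langle e,G\rangle$ and variance at most $48\|e\|^2$.

*The first step.* By Chebyshev's inequality, each block average is within $C\sqrt{k/n}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $\exp(-k/8)$. So there is an event $\Omega$ of probability at least $1-1/n$ on which
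$$\max_{e\in\mathcal E}|\langle e,G^*\rangle-\hat m_e|\le CN^{3/2}/\sqrt n .$$
The minimizer $\tilde G$ satisfies the same bound. Taking $e$ proportional to $\tilde G-G^*$, if they differ, gives $\|\tilde G-G^*\|\le N^2/\sqrt n$ on $\Omega$.

*The second step.* On $\Omega$, the function $G^*$ is a candidate in the minimization. So $G^*,\tilde G,\check G$ are pairwise within $2N^2/\sqrt n$, and
$$\sum_j|\langle\psi_j(\cdot-\tilde d),\check G-G^*\rangle|\le Z:=2\sum_j|\langle\psi_j(\cdot-\tilde d),G^*\rangle-\hat m_j| .$$
We have $\|\psi_j\|\le C\sqrt n$, and $\tilde d$ is independent of the second half of the sample. Hence $\mathbb EZ^2\le C$.

Let $\check d$ be the parameter $d$ of $\check G$. On $\Omega$, we distinguish three cases.

- If $|\check d-d^*|\ge\Delta_0$, Proposition 2 i) applies to $\check G$ and $G^*$.
- If $|\check d-d^*|<\Delta_0$ and $|\tilde d-d^*|\ge2\Delta_0$, then also $|\tilde d-\check d|\ge\Delta_0$. Proposition 2 i) applies to both pairs $(\tilde G,G^*)$ and $(\tilde G,\check G)$.
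- Otherwise, $|\check d-d^*|<\Delta_0$ and $\tilde d$ is within $3\Delta_0$ of both. Proposition 2 ii) applies to $\check G$ and $G^*$ with $d=\tilde d$.

In each case $|\check\theta-\theta^*|\le Cn^{-\rho}(1+Z)$. Since $\check\theta\in[0,1]$ and $\mathbb P(\Omega^c)\le1/n$, we obtain
$$\mathbb E(\check\theta-\theta)^2\le Cn^{-2\rho}\qquad\text{when }\delta<h.\tag{15}$$

*The third step.* Now let $\delta$ be arbitrary. The bias of $S(t)$ is
$$B(t)=\frac{1-\theta}t\int\Big(\frac{(t-\delta)_+}{1-\delta}\Big)^{p+1}\Pi(dp),$$
and $0\le B(t/2)\le2^{-\beta}B(t)$. Hence $\mathbb ES'\le\theta\le\mathbb ES(h)$. Both $S'$ and $S(h)$ have variance at most $C/(nh)=Cn^{-2\rho}$.

If $\delta\ge h$, both are unbiased and $\hat\theta_n$ lies between them, which gives the result. If $\delta<h$, note that $\theta$ is the median of $\mathbb ES'$, $\theta$ and $\mathbb ES(h)$. The median is $1$-Lipschitz for the maximum norm, so
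$$|\hat\theta_n-\theta|\le\max\big\{|S'-\mathbb ES'|,\ |\check\theta-\theta|,\ |S(h)-\mathbb ES(h)|\big\}.$$
We conclude by (15). $\square$

## References

Armstrong, T. (2015). Adaptive testing on a regression function at a point. *Ann. Statist.* 43. arXiv:1408.3536.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* 57, 289–300.

Brown, H. J. and Y. Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Cai, T. T. and M. G. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32, 552–576.

Celisse, A. and S. Robin (2010). A cross-validation based estimation of the proportion of true null hypotheses. *J. Statist. Plann. Inference* 140, 3132–3147.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

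Gao, Z. and E. Roquain (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.

Genovese, C. and L. Wasserman (2004). A stochastic process approach to false discovery control. *Ann. Statist.* 32, 1035–1061.

Ghosal, S., A. Roy and Y. Tang (2008). Posterior consistency of Dirichlet mixtures of beta densities in estimating positive false discovery rates. *IMS Collections* 1, 105–115.

Nemirovski, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Neuvial, P. (2013). Asymptotic results on adaptive false discovery rate controlling procedures based on kernel estimators. *J. Mach. Learn. Res.* 14. arXiv:1003.0747.

Nguyen, V. H. and C. Matias (2012). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. arXiv:1205.4097.

Patra, R. K. and B. Sen (2016). Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. Ser. B* 78. arXiv:1204.5488.

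Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Schweder, T. and E. Spjøtvoll (1982). Plots of p-values to evaluate many tests simultaneously. *Biometrika* 69, 493–502.

Storey, J. D. (2002). A direct approach to false discovery rates. *J. R. Stat. Soc. Ser. B* 64, 479–498.

Tang, Y., S. Ghosal and A. Roy (2007). Nonparametric Bayesian estimation of positive false discovery rates. *Biometrics* 63, 1126–1134.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 768–774.

## A Appendix. Proofs of technical lemmas

### A.1 Proof of Lemma 1

On $\mathbb C\setminus(-\infty,-1-\beta]$, with the principal square root, define
$$M(z)=-\frac z{z+1}\cdot\frac{\Phi_b(z)}{\cosh(\pi\tau)}\cdot\big(1+\sqrt{z+1+\beta}\big)^{-3}.$$
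Its only pole is at $-1$, with residue
$$a_n=\frac{\cosh(\pi(1-\gamma)\tau)}{(1+\sqrt\beta)^3\cosh(\pi\tau)}\ge\frac{n^{-\gamma}}{(1+\sqrt\beta)^3}.$$
Since $|1+\sqrt\zeta|^2\ge1+|\zeta|$, we have $|M(z)|\le C(1+|z|)^{-3/2}$ when $|z+1|\ge\beta/2$. Moreover $M(\bar z)=\overline{M(z)}$, and $M$ extends continuously to both sides of the cut. Cauchy's formula on a keyhole contour therefore gives
$$M(z)=\frac{a_n}{z+1}+\int_\beta^\infty\frac{\nu(dp)}{z+p+1},\qquad\nu(dp)=-\frac1\pi\,\Im M(-p-1+i0)\,dp,$$
and $\nu$ has total variation at most $C$.

Thus $M(z)=\int_0^1w(v)v^z\,dv$ for $\Re z>-1$. In particular $\int_0^1w=M(0)=0$. On the line $z=-1/2+iy$, we have $|z|=|z+1|$ and $|\Phi_b(z)|\le\sqrt n$, while $\cosh(\pi\tau)\ge n/2$. Plancherel's formula gives
$$\int_0^1w^2=\frac1{2\pi}\int_{\mathbb R}|M(-\tfrac12+iy)|^2dy\le\frac2{\pi n}\int_{\mathbb R}\frac{dy}{(1+|y|)^3}\le\frac1n.\qquad\square$$

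### A.2 Proof of Lemma 2

The function $\Phi(z)/(z+1)$ belongs to the Hardy space $H^2$ of the half-plane $\Re z>x_0$. By the Paley–Wiener theorem, it equals $\int_0^\infty\psi(e^{-t})e^{-(z+1)t}dt=\int_0^1\psi(v)v^zdv$ for some function $\psi$. Uniqueness of the Laplace transform shows that $\psi$ is unique, real and independent of $x_0$.

For $x=(p-1)/2>x_0$, Plancherel's formula gives
$$\int_0^1\psi^2v^p\,dv=\frac1{2\pi}\int_{\mathbb R}\frac{|\Phi(x+iy)|^2}{(x+1)^2+y^2}\,dy\le\frac{|\Phi|_x^2}{p+1}.$$
The case $x=x_0$ follows by monotone convergence. $\square$

### A.3 Proof of Lemma 3

The function $F(v)=\int v^p\nu(dp)$ is analytic and bounded by $2$ on $\{\Re v>0,\ |v|<4\}$. For $i\ge0$, consider the interval $[2^{-i},2^{1-i}]$ and its midpoint $v_i$. By Cauchy's estimates,
$$F(v)=\sum_{l\ge0}c_{il}\,(v/v_i-1)^l\quad\text{with }|c_{il}|\le2,$$
and $|v/v_i-1|\le1/3$ on the interval. Truncating at degree $O(N)$ and rounding the coefficients to multiples of $1/n$ leaves an error $O(1/n)$.

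Since $F(v)\le2v^\beta$ for $v\le1$, only $O(N)$ intervals are needed, and $F$ can be replaced by $0$ on the rest of $[0,2]$. This gives $\exp(O(N^3))$ approximants.

The map $v\mapsto F(v_+)$ is Hölder of order $\min(\beta,1)$ on $[-1,2]$, uniformly in $\nu$. So it suffices to discretize $\theta$ and $d$ on grids of size polynomial in $n$. Finally, moving the centres of the covering into $\mathcal G$ at most doubles its radius. $\square$

The use of this net in the first step of Section 3.3 is classical. It combines the minimum distance method of Yatracos (1985) with the median of means of Nemirovski and Yudin (1983).

### A.4 Proof of Lemma 4

For $1\le k\le m$, the factors $p,\dots,p-k+1$ are at least $q_0+1>0$. Also $m\le\lceil p\rceil$. Hence $0<\binom pk\le\binom{\lceil p\rceil}k$, which gives the first statement.

If $v\le\Delta$, both $(v+\Delta)^p$ and the sum are positive and at most $2^{p+1}\Delta^p(v/\Delta)^{q_0}$. So their difference satisfies the same bound in absolute value.

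If $v>\Delta$, use Taylor's formula with Lagrange remainder. Since $p-m-1<q_0<0$, the difference is at most
$$\Big|\binom p{m+1}\Big|\,\Delta^p(v/\Delta)^{p-m-1}\le\Big|\binom p{m+1}\Big|\,\Delta^p(v/\Delta)^{q_0}.$$
Finally $|p-m|\le1$, so $|\binom p{m+1}|\le\binom pm\le2^{p+1}$. $\square$

### A.5 Proof of Lemma 5

Let $\chi$ be the kernel of $z^j(z+1)^{-j}\Phi_b(z)$. Comparing transforms shows that $\psi_j(v)=\int_v^\infty\chi(s)\,ds/s$ for $v>0$. By Lemma 2 with $p=-1/2$ and by (4),
$$\|v^{-1/4}\psi_j\|+\|v^{-1/4}\chi\|\le Cn^{1/2+1/(12b)}.$$

We may take $t>0$. On $(-\infty,t)$, the norm of $\psi_j(\cdot+t)-\psi_j$ is at most
$$2\|\psi_j\mathbf 1_{(0,2t)}\|\le2(2t)^{1/4}\|v^{-1/4}\psi_j\| .$$
On $(t,\infty)$, it is at most
$$t\,\|v^{-1}\chi\,\mathbf 1_{(t,\infty)}\|\le t^{1/4}\|v^{-1/4}\chi\| .$$
It remains to use $t^{1/4}\le Cn^{-3/(32b)}$ and $3/32-1/12=1/96$. $\square$

### A.6 Proof of Lemma 6

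By compactness, it suffices to prove that $\arcsin(3\kappa\sin\varphi)-\arcsin\kappa<2\kappa\varphi$ for each $\varphi\in[0,\pi/2]$. This is clear when $3\sin\varphi\le1$. Otherwise, the left-hand side divided by $\kappa$ increases with $\kappa$, because the power series of $\arcsin$ has nonnegative coefficients. So we may take $\kappa=\sin(\pi/10)$.

The derivative of $\varphi\mapsto\arcsin(3\kappa\sin\varphi)-2\kappa\varphi$ has the sign of $5-(9-36\kappa^2)\sin^2\varphi$. The maximum is therefore attained when $\sin^2\varphi=5/(9-36\kappa^2)$, that is, at $\varphi=1.2472\ldots$ Its value is
$$1.0736\ldots-0.7708\ldots<0.304<\pi/10=\arcsin\kappa.\qquad\square$$
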